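# How Many Links Does a Latent Network Have? Sharp Panel Lengths in Mixed Membership Network Autoregression

Claude

*Autonomous unpublished manuscript*

**Summary** In the mixed membership network autoregression of Wang and Xu, a random weighted network is degree-normalized before it drives the panel. The normalization removes the number of links from the population coefficient matrix. We determine when that number can nevertheless be learned. Let $d$ be the order of the average degree and $T$ the panel length. In the model's asymptotic regime, and with its uniform link weights, the number of links is consistently estimable if and only if $T/d^{4/3}\to\infty$, although testing a given link requires $T$ of order $d^2$. This exponent belongs to a sequence: the $k$th moment of the network's entries becomes visible at $T=d^{2-2/k}$. If only the ratio of the largest to the smallest weight is restricted, the best approximation factor for the number of links is a step function of $\log T/\log d$. We characterize every step and evaluate every second one in closed form.

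**JEL Classification:** C13, C14, C32, C55.

**Keywords:** *Network Autoregression, Network Density, Latent Network, Moment Matching, Minimax Lower Bound.*

## 1. INTRODUCTION

An unobserved network can be studied through the time series it drives. Most work on this problem has one of two targets. The first is the list of individual links, see Basu and Michailidis (2015); de Paula et al. (2019). The second is the group structure behind the links, see Guðmundsson and Brownlees (2021); Martin et al. (2026). Wang and Xu (n.d.), henceforth WX, extend the second approach to mixed memberships. They draw links from a degree-corrected mixed membership model, attach uniform weights, and normalize by total degrees to obtain the coefficient matrix of a vector autoregression.

Between the links and the groups lies a simpler quantity, the number of links. It matters whether a given total exposure is spread over few counterparties or many (Allen and Gale, 2000), and the share of significant Granger-causal relations is a standard measure of financial connectedness (Billio et al., 2012). Neither approach delivers this number in the WX model. Each nonzero coefficient has order $1/d$, so tests of single links have no power when $T\ll d^2$. The population matrix used for spectral analysis does not change when all link probabilities are multiplied by a common factor.

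This paper asks how long the panel must be before the links can be counted. The information lies in the deviations of the realized coefficient matrix from its population version, which membership estimation treats as noise. The difficulty is that fewer links with similar weights can imitate more links with dispersed weights.

We obtain three results. The first describes what the panel reveals. When $d^{2-2/k}\ll T\ll d^{2-2/(k+1)}$, two specifications of density and weights are asymptotically indistinguishable if the entries of the network have the same first $k$ moments, up to scale. Otherwise they are perfectly distinguishable.

The second result concerns uniform weights. Throughout the asymptotic regime of WX, the links can be counted consistently if and only if $T\gg d^{4/3}$, and an explicit estimator does so. In a dense network with $N\log N\ll T\ll N^{4/3}$, the memberships are therefore estimable while the number of links is not. When expected degrees are equal, the same threshold holds for all $d\ge N^{3/7}$, and it can lie far below $N$.

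The third result drops the uniform law. If the weights differ by a factor of at most $\kappa$, the best attainable approximation factor is constant between consecutive thresholds and falls strictly at each one. For even $k$ it equals $(1+q^k)/(1-q^k)$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Three lines of earlier work are relevant. The closest estimates the density of a latent graph from its dynamics. Delattre and Fournier (2016) do this for Hawkes processes and Chevallier et al. (2024) for binary chains, both by exploiting deviations from a mean-field limit. Their graphs are dense, unweighted Erdős–Rényi graphs, and a common baseline makes average activity informative about degrees. Both papers examine optimality through simplified experiments, and the second states the lower bound for its own model as an open problem. Our model is different, so we do not settle that problem. We allow unknown weights, unit-specific intercepts and sparse graphs, and we prove matching lower bounds for the dynamic model itself.

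Second, moment matching is a standard route to lower bounds for functionals, see Lepski et al. (1999); Cai and Low (2011). Carpentier and Verzelen (2019) apply it to the number of nonzero Gaussian means. For the support size of a distribution, Raskhodnikova et al. (2009) use proportional moments and Wu and Yang (2019) use Chebyshev polynomials. We borrow both ideas, and our exponents are those that independent noisy observations of the coefficients would suggest. Estimating power sums of a matrix too noisy to be estimated itself also has precedent, see Kong and Valiant (2017).

Third, those lower bounds rest on a product structure that is absent here. The normalization couples the coefficients, and the coefficients generate their own regressors. We replace one entry of the network at a time, as in the Lindeberg method (Chatterjee, 2006), and show that the $N^2$ replacement errors are nearly orthogonal. This is the main technical step.

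Section 2 contains the model and the results, Section 3 gives numerical values, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** Limits are taken as $N\to\infty$, and $x\ll y$ means $x/y\to0$. For a matrix $M$, $\|M\|$ and $\|M\|_F$ are the spectral and Frobenius norms, $M'$ and $M^*$ are the transpose and the adjoint, and $M^S=(M+M')/2$. The matrix $E_{ij}$ has a single one in position $(i,j)$. For a law $F$, put $m_r(F)=\int u^r\,dF$ and $\eta_r(F)=m_r(F)/m_1(F)^r$. TV is total variation distance. Constants $c,C>0$ do not depend on $N$, $T$ or $d$.

## 2. MODEL, IDENTIFICATION, AND ESTIMATION

### 2.1. The model and the number of links

Let $P=\Theta\Pi B\Pi'\Theta$ be the $N\times N$ matrix of link probabilities. Here $\Pi$ is the $N\times K$ membership matrix, $B$ holds the group interactions, and the diagonal matrix $\Theta$ holds the activity parameters.

**DEFINITION 2.1.** *Let $F$ have compact support in $(0,\infty)$. Draw $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ and $U_{ij}\sim F$, all independently, and put $W_{ij}=A_{ij}U_{ij}$. With $d_i=\sum_j(W_{ij}+W_{ji})$ and $D=\mathrm{diag}(d_i)$, let*

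$$\Phi=\rho D^{-1/2}WD^{-1/2},\qquad 0<\rho<1,$$

*where $0^{-1/2}=0$. Given $W$, the observations $Y_1,\dots,Y_T$ come from the stationary solution of*

$$Y_t=\mu+\Phi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,\sigma^2I_N).$$

WX take $F$ uniform on an unknown interval. We write $\mathbb P_{P,F}$ for the law of the panel after integrating out $W$. The target is

$$L=\sum_{i,j}A_{ij},$$

and $\hat L$ is consistent if $\hat L/L\to1$ in probability.

Put $\bar d_i=\sum_j(P_{ij}+P_{ji})$, $\bar D=\mathrm{diag}(\bar d_i)$ and $\bar\Phi=\rho\bar D^{-1/2}P\bar D^{-1/2}$.

**ASSUMPTION 2.1.** *The parameters $K,\rho,\sigma$ are fixed. There are a constant $z>1$ and a sequence $d$ with $\log N\ll d\le zN$ such that:*

1. *$P_{ij}\le zd/N$ and $\bar d_i\ge d/z$ for all $i,j$.*
2. *The second largest eigenvalue of $\bar\Phi^S$ is at most $(1-1/z)\rho/2$.*

Assumptions 2.1 and 2.2 of WX imply these conditions with $d=\|\Theta\|_F^2$ and a suitable $z$.

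### 2.2. Identification

Rescaling all weights leaves $\Phi$ unchanged. Replacing $\Theta$ by $\sqrt a\,\Theta$, with $0<a\le1$, replaces $P$ by $aP$ and leaves $\bar\Phi$ unchanged. The realized matrix $\Phi$ retains more information, because the normalization can be undone up to scale.

**LEMMA 2.1.** *Let $W$ be any nonnegative matrix with positive degrees. Then $\|\Phi\|\le\rho$, and for complex $|\omega|=1$ the singular values of $I-\omega\Phi$ lie in $[1/2,2]$. Put $s=N^{-1}\sum_{i,j}W_{ij}$ and $v_i=\{d_i/(2s)\}^{1/2}$. Then $\|v\|^2=N$, the largest eigenvalue of $\Phi^S$ is $\rho/2$ with eigenvector $v$, and*

$$W_{ij}/s=v_iv_j\Phi_{ij}/(\rho/2).\tag{2.1}$$

Consider the power sums $Q_r=N^{-1}\sum_{i,j}(W_{ij}/s)^r$. Both $L$ and $\sum W_{ij}^r$ have mean of order $Nd$ and variance $O(Nd)$. With $\ell=N^{-1}\sum P_{ij}$, it follows that

$$L=N\ell\{1+O_p((Nd)^{-1/2})\},\qquad Q_r=(L/N)^{1-r}\eta_r(F)\{1+O_p((Nd)^{-1/2})\}.\tag{2.2}$$

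Thus $Q_2$ confounds the number of links with the dispersion of their weights. Higher power sums reduce this ambiguity.

**DEFINITION 2.2.** *The pair $(a,G)$ matches $F$ to order $k$ if $\eta_r(G)=a^{r-1}\eta_r(F)$ for $r=2,\dots,k$. Equivalently, $G$ can be rescaled so that*

$$a\,m_r(G)=m_r(F),\qquad r=1,\dots,k.\tag{2.3}$$

For $\kappa>1$, let $\mathcal F_\kappa$ be the set of laws on $[1,\kappa]$. Up to scale, these are all the laws under which two weights differ by a factor of at most $\kappa$. Define

$$\beta_k(\kappa)=\sup\{a^{-1/2}:\ (a,G)\text{ matches }F\text{ to order }k\text{ for some }F,G\in\mathcal F_\kappa\}.$$

**LEMMA 2.2.** *The supremum is attained, and $\beta_2>\beta_3>\dots>1$. With $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,*

$$\beta_k(\kappa)\ge\frac{1+q^k}{1-q^k},\tag{2.4}$$

*and equality holds for every even $k$.*

For uniform weights, two power sums suffice. Symmetry gives $\eta_3=3\eta_2-2$, and positivity of the support gives $1<\eta_2<4/3$. Hence $\sqrt{9\eta_2^2-8\eta_3}=4-3\eta_2$, and (2.2) leads to the estimator

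$$\hat L=\frac{4N}{3\hat Q_2+\sqrt{(9\hat Q_2^2-8\hat Q_3)_+}}.\tag{2.5}$$

### 2.3. Estimation

Powers of estimated coefficients are dominated by noise. We instead multiply estimates obtained from separate stretches of the panel. The lag-one autocovariance is $\sigma^2\{\Phi+\mathcal R(\Phi)\}$, where

$$\mathcal R(M)=\sum_{h\ge1}M^{h+1}(M')^h.$$

A pilot sample estimates this correction and the factors in (2.1).

---

**Algorithm 1** Power sums of the latent network

**Input:** the panel, an order $k\ge2$, and the constants $K,z$.

1. Cut the panel into $4k+4$ consecutive stretches of length $n=\lfloor T/(4k+4)\rfloor$ and discard every second one. Pair the others, subtract within each pair, and divide by $\sqrt2$. Call the resulting series $Z^{(0)},\dots,Z^{(k)}$.
2. Compute $\hat\Gamma_h^{(l)}=(n-1)^{-1}\sum_{t<n}Z^{(l)}_{t+h}Z_t^{(l)\prime}$ for $h=0,1$, and $\hat\sigma^2=\operatorname{tr}\hat\Gamma_0^{(0)}/N$.
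3. Use one of two pilots.
   - *(a) Long panel.* Put $\hat\Phi=\hat\Gamma_1^{(0)}(\hat\Gamma_0^{(0)})^{-1}$. Let $\hat\lambda$ be the largest eigenvalue of $\hat\Phi^S$, with unit eigenvector $\hat x$, and set $\hat v_i=\min(\sqrt N|\hat x_i|,2z)$. Let $\tilde\Phi$ be the best rank-$K$ approximation of $\hat\Phi$. Obtain $\hat R$ by truncating the entries of $\mathcal R(\tilde\Phi)$ to $[0,4z^4/N]$.
   - *(b) Regular design.* Put $\hat v=\mathbf 1$, $\hat R=0$ and $\hat\lambda=\mathbf 1'\hat\Gamma_1^{(0)}\mathbf 1/\mathbf 1'\hat\Gamma_0^{(0)}\mathbf 1$.
4. For $l=1,\dots,k$, set $X_{ij}^{(l)}=\hat v_i\hat v_j(\hat\Gamma_1^{(l)}/\hat\sigma^2-\hat R)_{ij}/\hat\lambda$.

**Output:** $\hat Q_r=N^{-1}\sum_{i,j}\prod_{l=1}^rX_{ij}^{(l)}$ for $r=2,\dots,k$.

---

An estimator is set to one whenever a step in its definition is undefined.

### 2.4. Large-sample theory

**ASSUMPTION 2.2.** *We have $T\gg d$, and Algorithm 1 uses the pilot corresponding to one of the following conditions.*

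*(a) $T\gg N$. In this case put $\delta_N=\sqrt{\log N/d}+\sqrt{N/T}$.*

*(b) $d\ll N$, and all row and column sums of $P$ are equal. In this case put $\delta_N=\sqrt{\log N/d}+\sqrt{d/N}$.*

Case (a) contains the regime $T\gg N\log N$ of WX. Case (b) allows far fewer periods than units.

**LEMMA 2.3.** *Under Assumptions 2.1 and 2.2, for $r=2,\dots,k$,*

$$\hat Q_r/Q_r-1=O_p\big(d^{r-1}/T^{r/2}+\delta_N\big).$$

*The bound is uniform over $\mu$, over $F\in\mathcal F_\kappa$, and over $P$ satisfying the assumptions with given constants.*

The $r$th power sum is therefore estimable once $T\gg d^{2-2/r}$. The next theorem shows that no other feature of the panel reveals the $r$th moment sooner. All negative results below compare two models with $\mu=0$ and common $\Pi,B,\rho,\sigma$. They apply even when these parameters are known and $\Theta$ is known up to scale.

**THEOREM 2.1.** *Let Assumption 2.1 hold, with $\mu=0$ and $d\le T\ll d^2$. Fix $k\ge2$ and $F$. Let $a\in(0,1]$ and $G$, which may depend on $N$, satisfy (2.3), with $F$ and $G$ supported in a fixed interval $(0,b]$. Let $\epsilon$ be the total mass of $|\zeta|$, where $\zeta=aG+(1-a)\delta_0-F$ and $\delta_0$ is the point mass at zero. Then*

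$$\mathrm{TV}(\mathbb P_{P,F},\mathbb P_{aP,G})\le C\epsilon\,\frac{T^{(k+1)/2}}{d^{k}}\Big(1+\frac N{dT}\Big)^{1/2}+o(1).\tag{2.6}$$

The last factor is bounded whenever $N=O(dT)$, which is automatic in the WX regime. Together, Lemma 2.3 and Theorem 2.1 give a zero–one law.

**THEOREM 2.2.** *Let Assumptions 2.1 and 2.2 hold, and suppose that for some $k\ge2$,*

$$d^{2-2/k}\ll T\ll d^{2-2/(k+1)},\qquad N=O(dT).\tag{2.7}$$

*Let $\mu=0$, and fix $a\in(0,1]$, $F$ and $G$. Then $\mathrm{TV}(\mathbb P_{P,F},\mathbb P_{aP,G})$ tends to zero if $(a,G)$ matches $F$ to order $k$, and to one otherwise.*

We now answer the question in the title for the weights used by WX.

**THEOREM 2.3.** *Let Assumption 2.1 hold and let $F$ be a fixed uniform law.*

1. *If Assumption 2.2 holds and $T\gg d^{4/3}$, the estimator (2.5) satisfies $\hat L/L-1=O_p(d^2/T^{3/2}+\delta_N)=o_p(1)$.*
2. *Suppose $d\le T\ll d^2$ and $N=O(dT)$. There are $c>0$, numbers $a\in[1/2,1)$ and uniform laws $G$ such that, for large $N$, every estimator $\tilde L$ has*
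$$|\tilde L/L-1|\ge c\min(1,d^2/T^{3/2})$$
*with probability at least $1/3$ under $(P,F)$ or under $(aP,G)$. If $T=O(d^{4/3})$, then $a$ and $G$ can be taken independent of $N$.*

*In particular, under the assumptions of WX, the number of links is consistently estimable if and only if $T/d^{4/3}\to\infty$.*

The two rates agree whenever $\delta_N=O(d^2/T^{3/2})$. For dense networks this covers $N^{4/3}\ll T\le N^{3/2}$. In regular designs with $N^{3/7}\le d\ll N$, the threshold is again $d^{4/3}$: part 2 applies when $T$ is any fixed multiple of $d^{4/3}$, and shorter panels carry less information.

Counting succeeds well before testing does. The Appendix shows that when $T\ll d^2$, no test of a given link has nontrivial asymptotic power, even if the rest of $W$ is known.

Without a parametric weight law, the ambiguity shrinks in steps.

**THEOREM 2.4.** *Let Assumptions 2.1 and 2.2 and condition (2.7) hold.*

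1. *For every $\beta>\beta_k(\kappa)$, some function $\hat L$ of $\hat Q_2,\dots,\hat Q_k$ satisfies $\Pr(L/\beta\le\hat L\le\beta L)\to1$, uniformly over $F\in\mathcal F_\kappa$.*
2. *There are $a<1$ and $F,G\in\mathcal F_\kappa$ such that, for every $\beta<\beta_k(\kappa)$ and every estimator, the probabilities of this event under $(P,F)$ and $(aP,G)$ sum to at most $1+o(1)$.*

**COROLLARY 2.1.** *Let Assumptions 2.1 and 2.2 hold, with $\log N=O(\log d)$. If $\liminf\log T/\log d\ge2$, some estimator of $L$ is consistent uniformly over $\mathcal F_\kappa$. Otherwise there are $a<1$ and $F,G\in\mathcal F_\kappa$ such that no estimator is consistent under both $(P,F)$ and $(aP,G)$.*

The uniform law plays no role in the membership theory of WX beyond its mean and bounded support. For counting links, it lowers the required exponent from $2$ to $4/3$.

## 3. NUMERICAL ILLUSTRATION

The numbers in this section are evaluations of the formulas above, not simulations.

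Let $F$ be uniform on $[1,19]$ and $G$ uniform on $[7,13]$. Then $\eta_2(F)=1.27$ and $\eta_2(G)=1.03$, so $(103/127,G)$ matches $F$ to order two. Take a dense design satisfying the assumptions of WX, with $\mu=0$ and $T=N^{5/4}$. In both models, least squares is consistent for $\Phi$ in spectral norm and the memberships are consistently estimated. The second network has 19 percent fewer links, yet no test distinguishes the two panels asymptotically.

Table 1 reports the limits in Theorem 2.4. For $\kappa=4$ and $k=2$, the least favorable pair is simple. One network has weights 1 and 4 with probabilities 0.8 and 0.2. The other has 64 percent as many links, all of equal weight.

| $\log T/\log d$ | $k$ | $\kappa=4$ | $\kappa=25$ | $\kappa=100$ |
|---|---|---|---|---|
| $(1,\,4/3)$ | 2 | 1.250 | 2.600 | 5.050 |
| $(3/2,\,8/5)$ | 4 | 1.025 | 1.492 | 2.624 |
| $(5/3,\,12/7)$ | 6 | 1.003 | 1.192 | 1.857 |

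**Table 1.** Best attainable approximation factor $\beta_k(\kappa)$ for the number of links.

## 4. CONCLUSION

A panel reveals the entries of its latent network one moment at a time. With uniform weights, three moments determine the number of links, which gives the threshold $d^{4/3}$. With unrestricted weights of bounded ratio, no finite number of moments suffices, and the remaining uncertainty is exactly $\beta_k(\kappa)$.

These thresholds cover the whole asymptotic regime of WX. For shorter panels, two cases remain open. Our estimator then requires equal expected degrees, and our lower bound does not reach the upper bound when $N\gg dT$.

## REFERENCES

Allen, F. and D. Gale (2000). Financial contagion. *Journal of Political Economy* 108(1), 1–33.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics* 43(4), 1535–1567.

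Billio, M., M. Getmansky, A. W. Lo, and L. Pelizzon (2012). Econometric measures of connectedness and systemic risk in the finance and insurance sectors. *Journal of Financial Economics* 104(3), 535–559.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* 39(2), 1012–1041.

Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *The Annals of Statistics* 47(1), 93–126.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *The Annals of Probability* 34(6), 2061–2076.

Chevallier, J., E. Löcherbach, and G. Ost (2024). Inferring the dependence graph density of binary graphical models in high dimension. arXiv:2406.07066.

de Paula, Á., I. Rasul, and P. Souza (2019). Identifying network ties from panel data: Theory and an application to tax competition. arXiv:1910.07452.

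Delattre, S. and N. Fournier (2016). Statistical inference versus mean field limit for Hawkes processes. *Electronic Journal of Statistics* 10(1), 1223–1295.

Guðmundsson, G. S. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *Journal of Econometrics* 225(1), 2–26.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. *The Annals of Statistics* 45(5), 2218–2247.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Martin, B., J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Raskhodnikova, S., D. Ron, A. Shpilka, and A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39(3), 813–842.

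Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18(82), 1–9.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4), 389–434.

Wang, E. and S. Xu (n.d.). Mixed membership estimation in Bayesian network autoregression. Manuscript, University of Mannheim.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics* 47(2), 857–883.

## APPENDIX A: PROOFS OF RESULTS

By rescaling the data we take $\sigma=1$. We use two concentration inequalities.

- *Matrix Bernstein* (Tropp, 2012, Theorem 1.6). Let $M_l$ be independent centered $N\times N$ matrices with $\|M_l\|\le b$, and suppose $\|\sum\mathbb EM_lM_l'\|$ and $\|\sum\mathbb EM_l'M_l\|$ are at most $\nu$. Then $\Pr(\|\sum M_l\|\ge x)\le2N\exp\{-x^2/(2\nu+2bx/3)\}$.
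- *Hanson–Wright* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $Z$, $\Pr(|Z'MZ-\operatorname{tr}M|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\,x/\|M\|)\}$.

**PROOF OF LEMMA 2.1.** For complex vectors $x,y$, the Cauchy–Schwarz inequality gives

$$|x^*\Phi y|\le\rho\Big(\sum_{i,j}W_{ij}\frac{|x_i|^2}{d_i}\Big)^{1/2}\Big(\sum_{i,j}W_{ij}\frac{|y_j|^2}{d_j}\Big)^{1/2}.$$

As WX observe, this implies $\|\Phi\|\le\rho$. When $y=x$, the two sums add up to $\|x\|^2$, so $|x^*\Phi x|\le\rho\|x\|^2/2$. Hence $|x^*(I-\omega\Phi)x|\ge\|x\|^2/2$, and the bounds on the singular values follow. Substitution gives $\|v\|^2=N$, $\Phi^Sv=(\rho/2)v$ and (2.1). The bound on $x^*\Phi x$ shows that $\rho/2$ is the largest eigenvalue. ∎

We record a consequence. For a matrix function $f$ on the unit circle, let $\mathcal T(f)$ be the $NT\times NT$ matrix whose $(t,t')$ block is the Fourier coefficient of $f$ at $\omega^{t-t'}$. With respect to the uniform law on the circle, Parseval's identity gives

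$$\|\mathcal T(f)\|_F^2\le T\int\|f\|_F^2.\tag{A.1}$$

Given $W$, the stacked panel has covariance $V=\mathcal T(f)$, where $f=\Psi\Psi^*$ and $\Psi=(I-\omega\Phi)^{-1}$. By Lemma 2.1, the eigenvalues of $f$, and therefore those of $V$, lie in $[1/4,4]$.

**PROOF OF LEMMA 2.2.** Put $\psi(F)=(\eta_r(F)/\eta_2(F)^{r-1})_{r=2}^k$. Matching means that $\psi(F)=\psi(G)$ and $a=\eta_2(G)/\eta_2(F)$. These functions are weakly continuous on the compact set $\mathcal F_\kappa$, so the supremum is attained.

Let $\chi(x)$ be the Chebyshev polynomial of degree $k$ evaluated at $(\kappa+1-2x)/(\kappa-1)$. Then $\chi_0:=\chi(0)=(q^k+q^{-k})/2$. On $[1,\kappa]$ we have $|\chi|\le1$, with $\chi(x_l)=(-1)^l$ at points $1=x_0<\dots<x_k=\kappa$.

For polynomials $p$ of degree at most $k$, Lagrange interpolation gives $p(0)=\sum_lw_lp(x_l)$, where $w_l=\prod_{m\ne l}x_m/(x_m-x_l)$ has sign $(-1)^l$. The positive and negative parts of the signed measure with masses $w_l$ therefore share their moments of orders $1,\dots,k$. Taking $p=1$ and $p=\chi$ shows that their masses have difference $1$ and sum $\chi_0$. Normalizing them yields $F,G$ satisfying (2.3) with

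$$a=\frac{\chi_0-1}{\chi_0+1}=\Big(\frac{1-q^k}{1+q^k}\Big)^2.$$

This proves (2.4).

If $k$ is even, then $\chi\ge-1$ on the whole real line. Take any matching pair, with $G$ rescaled as in (2.3). Since $\chi_0-\chi$ has no constant term,

$$\chi_0-1\le\int(\chi_0-\chi)\,dF=a\int(\chi_0-\chi)\,dG\le a(\chi_0+1).$$

So (2.4) is an equality. Moreover, an extremal pair has $F$ supported on the $x_l$ with $l$ even, and the rescaled $G$ on those with $l$ odd. By the Vandermonde determinant, a nonzero signed measure on $k+1$ positive points cannot annihilate $x,\dots,x^{k+1}$. Thus $\beta_{k+1}<\beta_k$ for even $k$. For odd $k$, the same inequality follows from (2.4) and the formula for $\beta_{k+1}$. ∎

**PROOF OF LEMMA 2.3.** Rescale the weights so that $m_1(F)=1$.

*Step 1: the network.* The scalar and matrix Bernstein inequalities give $\max_i|d_i/\bar d_i-1|=O_p(\sqrt{\log N/d})$ and $\|W-P\|=O_p(\sqrt{d\log N})$. Since $\|P\|\le zd$,

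$$\|\Phi-\bar\Phi\|=O_p(\sqrt{\log N/d}).\tag{A.2}$$

With probability tending to one, $\max_iv_i\le2z$, and all entries, squared row norms and squared column norms of $\Phi$ are at most $C/d$. We work on this event.

The conditional autocovariances satisfy $I\preceq\Gamma_0\preceq4I$, $\Gamma_0=I+\Phi\Gamma_0\Phi'$ and $\Gamma_1=\Phi\Gamma_0=\Phi+R$. Here $R=\mathcal R(\Phi)=\Phi(\Phi\Gamma_0)\Phi'$, so $|R_{ij}|\le4\|\Phi_{i\cdot}\|\|\Phi_{j\cdot}\|\le C/d$. The same argument applies to $\bar\Phi$, whose entries are at most $z^2/N$. Hence the entries of $\bar R=\mathcal R(\bar\Phi)$ lie in $[0,4z^4/N]$.

For matrices of norm at most $(1+\rho)/2$, telescoping each product in the series gives

$$\|\mathcal R(M_1)-\mathcal R(M_2)\|_F\le C\|M_1-M_2\|\,(\|M_1\|_F+\|M_2\|_F).\tag{A.3}$$

In particular, $\|R-\bar R\|_F=O_p(\delta_N\sqrt{N/d})$.

*Step 2: independence.* Given $W$, the conditional covariance of $Y_{t+n}$ given $Y_t$ is $\Gamma_0-\Phi^n\Gamma_0(\Phi')^n\succeq I$. Their mutual information is therefore at most $\frac12\operatorname{tr}\{\Phi^n\Gamma_0(\Phi')^n\}\le2N\rho^{2n}$, which tends to zero. By the Markov property and Pinsker's inequality, the retained stretches are within $o(1)$ of independent in total variation. We may thus treat the $Z^{(l)}$ as independent centered copies of the process.

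*Step 3: the pilot.* For a fixed matrix $M$, $\operatorname{tr}(M'\hat\Gamma_h^{(l)})$ is a quadratic form in a Gaussian vector with covariance at most $4I$. The matrix of this form has Frobenius norm $\|M\|_F/\sqrt{n-1}$ and spectral norm $\|M\|/(n-1)$. Therefore

$$\operatorname{Var}\{\operatorname{tr}(M'\hat\Gamma_h^{(l)})\mid W\}\le C\|M\|_F^2/T.\tag{A.4}$$

Since $\operatorname{tr}\Gamma_0/N=1+O(1/d)$, we get $\hat\sigma^2=1+O_p(\delta_N)$. We claim that also

$$|\hat\lambda-\rho/2|+N^{-1/2}\|\hat v-v\|+(d/N)^{1/2}\|\hat R-R\|_F=O_p(\delta_N).\tag{A.5}$$

In case (a), apply Hanson–Wright with $M=xy'$, where $x,y$ range over a $1/4$-net of the unit sphere of size at most $9^N$. This gives $\|\hat\Gamma_h^{(0)}-\Gamma_h\|=O_p(\sqrt{N/T})$, and hence $\|\hat\Phi-\Phi\|=O_p(\sqrt{N/T})$. By (A.2) and Assumption 2.1, the top eigenvalue of $\Phi^S$ is separated from the others. The Weyl and Davis–Kahan inequalities then bound the first two terms, because absolute values and truncation do not increase the distance to $v$. Since $\bar\Phi$ has rank at most $K$, we have $\|\tilde\Phi-\bar\Phi\|\le2\|\hat\Phi-\bar\Phi\|$. Now (A.3) gives $\|\hat R-\bar R\|_F=O_p(\delta_N)$, which bounds the third term.

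In case (b), degree concentration bounds the second term, and $\|\bar R\|_F\le C$ bounds the third. The vector $u=\mathbf 1/\sqrt N$ satisfies $u'\bar\Phi=(\rho/2)u'$. By (A.2), $u'\Gamma_1u=(\rho/2)u'\Gamma_0u+O_p(\delta_N)$, and (A.4) then bounds the first term.

*Step 4: bias and variance.* Condition on $W$ and the pilot. The matrices $X^{(l)}$ are i.i.d. Let $g$ be their mean and $\Sigma$ the $N^2\times N^2$ covariance matrix of their entries. With probability tending to one, $\max|g_{ij}|\le C/d$ and, by (A.4), $\|\Sigma\|\le C/T$. The row and column bounds on $\Phi$ give

$$\sum_{i,j}(\hat v_i\hat v_j-v_iv_j)^2\Phi_{ij}^2\le C\|\hat v-v\|^2/d.$$

With (2.1) and (A.5), this yields $\|g-W/s\|_F=O_p(\delta_N\sqrt{N/d})$. We may also assume that $\|g\|_F+\|W/s\|_F\le C\sqrt{N/d}$. By the Cauchy–Schwarz inequality,

$$\Big|N^{-1}\sum_{i,j}g_{ij}^r-Q_r\Big|\le CN^{-1}d^{2-r}\sqrt{N/d}\,\|g-W/s\|_F=O_p(\delta_Nd^{1-r}).$$

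Index entries by $e,e'$. Independence of the $X^{(l)}$ gives

$$N^2\operatorname{Var}(\hat Q_r)=\sum_{m=1}^r\binom rm\sum_{e,e'}g_e^{r-m}(\Sigma_{ee'})^mg_{e'}^{r-m}.$$

By Schur's inequality, the $m$th entrywise power of $\Sigma$ has norm at most $\|\Sigma\|^m$. The sum $\sum_eg_e^{2(r-m)}$ equals $N^2$ if $m=r$, and is at most $CNd^{1-2(r-m)}$ otherwise. Using $d\le zN$,

$$d^{2r-2}\operatorname{Var}(\hat Q_r)\le C\frac{d^{2r-2}}{T^r}+\frac C{Nd}\sum_{m<r}\Big(\frac{d^2}T\Big)^m\le C\Big(\frac{d^{2r-2}}{T^r}+\frac1{Nd}\Big).$$

Since $Q_r$ has exact order $d^{1-r}$, the lemma follows. All constants depend only on $z,K,\rho,k,\kappa$. ∎

The proof of Theorem 2.1 needs two lemmas. Tensor products carry their Hilbert space norms.

**LEMMA A.1.** *Let $V$ be positive definite, and let $\phi_\Delta$ be the centered Gaussian density with covariance $V^{1/2}(I+\Delta)V^{1/2}$. Let $\xi$ be a finite signed measure of total mass zero on the real symmetric matrices with $\|\Delta\|_F\le1/2$. Then*

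$$\Big\|\int\phi_\Delta\,d\xi\Big\|_{L^1}^2\le\sum_{m\ge1}\Big\|\int\Delta^{\otimes m}\,d\xi\Big\|^2.$$

**PROOF.** We may take $V=I$. The ratios $\phi_\Delta/\phi_0$ are bounded in $L^2(\phi_0)$, and the left side is at most $\mathbb Eg(Z)^2$, where $g=\int(\phi_\Delta/\phi_0)\,d\xi$ and $Z$ is standard Gaussian.

Write $\mathbb E\{g(Z)e^{y'Z-\|y\|^2/2}\}=\sum_r\langle g_r,y^{\otimes r}\rangle$ with symmetric tensors $g_r$. Parseval's identity for Hermite polynomials states that $\mathbb Eg(Z)^2=\sum_rr!\|g_r\|^2$. Here the generating function equals $\int e^{y'\Delta y/2}d\xi$. Its constant and odd terms vanish, and $g_{2m}$ is the symmetrization of $\int\Delta^{\otimes m}d\xi/(2^mm!)$. Symmetrization does not increase norms, and $(2m)!\le4^m(m!)^2$. ∎

Fix $b,c_1>0$. Call $W$ *good* if its entries lie in $[0,b]$ and $\min_id_i\ge c_1d$. For $e=(i,j)$, let $V_e(x)$ be the covariance of the panel generated by $W+xE_{ij}$, and put

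$$\Delta_e(x)=V^{-1/2}\{V_e(x)-V\}V^{-1/2}.$$

Changing one link can alter every entry of $V$. The next lemma represents these changes in a space where different links barely overlap.

**LEMMA A.2.** *There are constants $c_0,C_1,C$ with the following property. For each good $W$ there are a complex Hilbert space $\mathcal H$, a linear map $\mathcal A$ from $\mathcal H$ to matrices with $\|\mathcal Ah\|_F^2\le C_1T\|h\|^2$, and $\mathcal H$-valued functions $h_e$ and $h_{e,i}$, for $i$ an endpoint of $e$. These functions are analytic on $|x|\le c_0d$, and on that disc:*

1. *$\Delta_e(x)=\mathcal Ah_e(x)$ for real $x\ge-W_e$.*
2. *$\|h_e(x)\|\le C|x|/d$ and $\|h_{e,i}(x)\|\le C(|x|d^{-3/2}+|x|^2d^{-2})$.*
3. *If $e,e'$ have no common endpoint, then $\langle h_e(x),h_{e'}(y)\rangle=0$. If their endpoint sets differ and intersect in $\{i\}$, this inner product equals $\langle h_{e,i}(x),h_{e',i}(y)\rangle$.*

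**PROOF.** Call a matrix *local* if it vanishes outside $\{i,j\}\times\{i,j\}$. Define

$$J_e=\frac{\rho E_{ij}}{\sqrt{d_id_j}},\qquad H_e=\frac{E_{ii}}{d_i}+\frac{E_{jj}}{d_j},\qquad S_x=(I+xH_e)^{1/2}.$$

The coefficient matrix of $W+xE_{ij}$ is $\Phi_x=S_x^{-1}(\Phi+xJ_e)S_x^{-1}$, including when $i=j$. Hence

$$I-\omega\Phi_x=S_x^{-1}\{\Psi^{-1}+x(H_e-\omega J_e)\}S_x^{-1}.$$

Take $c_0=c_1/12$. For $|x|\le c_0d$ we have $\|x\Psi(H_e-\omega J_e)\|\le1/2$. The Neumann series gives $(I-\omega\Phi_x)^{-1}=S_x(\Psi+\Psi M_x\Psi)S_x$, where

$$M_x=\sum_{r\ge1}(-x)^r(H_e-\omega J_e)\{\Psi(H_e-\omega J_e)\}^{r-1}.$$

For real $x$, it follows that $V_e(x)=\mathcal T(f_x)$, with

$$f_x=S_x\,(\Psi+\Psi M_x\Psi)\,S_x^2\,(\Psi^*+\Psi^*M_{\bar x}^*\Psi^*)\,S_x.\tag{A.6}$$

The matrices $S_x-I$, $S_x^2-I$, $M_x$ and $M_{\bar x}^*$ are local, analytic in $x$, and of norm at most $C|x|/d$.

Split each of the five factors in (A.6) into its value at zero and the remainder. This writes $f_x-f$ as a sum of 31 products, each containing at least one of these local matrices. In the $r$th product, let $\Lambda_{e,r}(x)$ be the part running from the first local factor to the last. It is again local, and

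$$f_x-f=\sum_{r=1}^{31}\mathsf L_r\Lambda_{e,r}(x)\mathsf R_r.$$

The outer factors $\mathsf L_r,\mathsf R_r$ are possibly empty products of $\Psi$ and $\Psi^*$. They are bounded and depend on neither $e$ nor $x$. Since $\|\Lambda_{e,r}(x)\|_F\le C|x|/d$, the Schwarz lemma shows that

$$\tilde\Lambda_{e,r}(x)=\Lambda_{e,r}(x)-x\,\partial_x\Lambda_{e,r}(0)$$

has Frobenius norm at most $C|x|^2/d^2$, uniformly in $\omega$.

We compute the linear term directly. With $\mathcal D(M)=\omega\Psi Mf+\bar\omega fM'\Psi^*$, differentiation of $\Phi_x$ gives

$$\partial_xf_x|_{x=0}=\mathcal D\{J_e-\tfrac12(H_e\Phi+\Phi H_e)\}.$$

Let $\mathcal H$ consist of triples $(J,H,\Lambda)$, where $J$ is a matrix, $H$ is a diagonal matrix, and $\Lambda_1,\dots,\Lambda_{31}$ are matrix functions on the circle. The squared norm is $\|J\|_F^2+\|H\|_F^2+\sum_r\int\|\Lambda_r\|_F^2$. Set

$$h_e(x)=\big(xJ_e,\ xd^{-1/2}H_e,\ (\tilde\Lambda_{e,r}(x))_r\big),$$

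$$\mathcal A(J,H,\Lambda)=V^{-1/2}\,\mathcal T\Big[\mathcal D\Big\{J-\frac{\sqrt d}2(H\Phi+\Phi H)\Big\}+\sum_r\mathsf L_r\Lambda_r\mathsf R_r\Big]V^{-1/2}.$$

Property 1 holds by construction. For good $W$, every row and column of $\Phi$ has squared norm at most $b/(c_1d)$. Thus $\sqrt d\,\|H\Phi+\Phi H\|_F\le C\|H\|_F$ for diagonal $H$. The bound on $\mathcal A$ now follows from (A.1) and $V\succeq I/4$.

Obtain $h_{e,i}$ from $h_e$ by setting the first coordinate to zero and keeping only position $(i,i)$ in the others. Property 2 follows from the preceding bounds. For property 3, note that $J_e$ and $J_{e'}$ are orthogonal when $e\ne e'$, and that all other coordinates are local. ∎

Lemmas A.1 and A.2 justify the remark after Theorem 2.3. If $W$ is good and $T\ll d^2$, changing one entry within $[0,b]$ changes the law of the centered panel by $O(\sqrt T/d)=o(1)$ in total variation.

**PROOF OF THEOREM 2.1.** *Step 1: interpolation.* For $\vartheta\in[0,1]$, give the entries $W_e$ the independent laws

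$$(1-P_e)\delta_0+P_eF+\vartheta P_e\zeta.$$

The endpoints are the two models. Let $p_W$ be the density of the panel given $W$, and let $W^{e\to u}$ be $W$ with entry $e$ replaced by $u$. Differentiating the product measure gives

$$\partial_\vartheta\,\mathbb E_\vartheta p_W=\mathbb E_\vartheta\Xi_W,\qquad \Xi_W=\sum_eP_e\int p_{W^{e\to u}}\,\zeta(du).$$

Therefore

$$2\,\mathrm{TV}(\mathbb P_{P,F},\mathbb P_{aP,G})\le\int_0^1\mathbb E_\vartheta\|\Xi_W\|_{L^1}\,d\vartheta.\tag{A.7}$$

The expected degrees equal $m_1(F)\bar d_i$ for every $\vartheta$. With $c_1=m_1(F)/(2z)$, Bernstein's inequality shows that $W$ fails to be good with probability at most $Ne^{-cd}$. Since always $\|\Xi_W\|_{L^1}\le2zNd$, such $W$ contribute $o(1)$ to (A.7).

*Step 2: near orthogonality.* Fix a good $W$. For $u\in[0,b]$ and large $N$, we have $\|\Delta_e(u-W_e)\|_F\le C\sqrt T/d\le1/2$. Put

$$y_{e,m}=P_e\int h_e(u-W_e)^{\otimes m}\,\zeta(du),$$

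and define $y_{e,i,m}$ in the same way from $h_{e,i}$. The operator $\mathcal A^{\otimes m}$ has squared norm at most $(C_1T)^m$, so Lemma A.1 gives

$$\|\Xi_W\|_{L^1}^2\le\sum_{m\ge1}(C_1T)^m\Big\|\sum_ey_{e,m}\Big\|^2.$$

At most $2N^2$ ordered pairs $(e,e')$ have the same endpoint set, and at most $4N^3$ share an endpoint. Since $\langle h^{\otimes m},\tilde h^{\otimes m}\rangle=\langle h,\tilde h\rangle^m$, property 3 of Lemma A.2 yields

$$\Big\|\sum_ey_{e,m}\Big\|^2\le2N^2\max_e\|y_{e,m}\|^2+4N^3\max_{e,i}\|y_{e,i,m}\|^2.\tag{A.8}$$

*Step 3: moment matching.* By (2.3), $\zeta$ annihilates polynomials of degree at most $k$. Suppose $\varphi$ is Hilbert-valued and analytic on $|x|\le r$, where $r\ge2b$. Cauchy's estimates for its Taylor coefficients give

$$\Big\|P_e\int\varphi(u-W_e)\,\zeta(du)\Big\|\le\frac{2z\epsilon d}N\Big(\frac br\Big)^{k+1}\sup_{|x|\le r}\|\varphi(x)\|.\tag{A.9}$$

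Put $\tau=T/d^2$, which tends to zero. We apply (A.9) with three radii, all of which lie in $[2b,c_0d]$ for large $N$.

For $y_{e,m}$, take $r=c\tau^{-1/2}$, with $c$ so small that $C_1T\|h_e(x)\|^2\le1/2$ on the disc. Summing over $m$,

$$N^2\sum_{m\ge1}(C_1T)^m\max\|y_{e,m}\|^2\le C\epsilon^2d^2\tau^{k+1}.$$

For $y_{e,i,1}$, take $r=c_0d$, so that $\|h_{e,i}\|\le C$. Then

$$N^3\,C_1T\max\|y_{e,i,1}\|^2\le C\epsilon^2d^2\,NTd^{-2k-2}.$$

For $y_{e,i,m}$ with $m\ge2$, take $r=\sqrt d$, so that $\|h_{e,i}\|\le C/d$. Then

$$N^3\sum_{m\ge2}(C_1T)^m\max\|y_{e,i,m}\|^2\le C\epsilon^2d^2\,Nd^{-k-1}\tau^2.$$

Up to constants, the second and third bounds equal the first multiplied by $N/T^k$ and by $\{N/(dT)\}(d/T)^{k-2}$. Both multipliers are at most $N/(dT)$, because $k\ge2$ and $T\ge d$. By (A.8),

$$\|\Xi_W\|_{L^1}^2\le C\epsilon^2\,\frac{T^{k+1}}{d^{2k}}\Big(1+\frac N{dT}\Big).$$

Substitution in (A.7) proves (2.6). ∎

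**PROOF OF THEOREM 2.2.** If the pair matches, rescale $G$ to satisfy (2.3), which leaves the law of the panel unchanged. Under (2.7), the right side of (2.6) tends to zero.

Otherwise $\eta_r(F)\ne a^{1-r}\eta_r(G)$ for some $2\le r\le k$. Both $P$ and $aP$ satisfy the assumptions with constant $z/a$. By Lemma 2.3 and (2.2), $\ell^{r-1}\hat Q_r$ converges in probability to $\eta_r(F)$ in the first model and to $a^{1-r}\eta_r(G)$ in the second. ∎

**PROOF OF THEOREM 2.3.** The function $(x,y)\mapsto4/(3x+\sqrt{9x^2-8y})$ is smooth near $(\eta_2,3\eta_2-2)$ and equals one there. The ratio $\hat L/L$ is its value at $((L/N)\hat Q_2,(L/N)^2\hat Q_3)$. Part 1 follows from (2.2) and Lemma 2.3, since $d/T\le d^2/T^{3/2}+1/d$.

For part 2, normalize $F$ to have mean one, and write $\eta_2=\eta_2(F)$. For $a$ near one, let $G$ be uniform with midpoint $1/a$ and half-width $\sqrt{3(a\eta_2-1)}/a$. Then (2.3) holds with $k=2$. The endpoints of $G$ are smooth in $a$ and equal those of $F$ at $a=1$. They are therefore positive, and $\epsilon\le C(1-a)$.

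Choose $1-a=c'\min(1,d^2/T^{3/2})$ with $c'$ small. If $T=O(d^{4/3})$, a small constant value of $1-a$ serves equally well. By Theorem 2.1, the total variation distance is eventually at most $1/4$.

Because $T\ll d^2$, we have $(Nd)^{-1/2}\ll1-a$. By (2.2), $L/(N\ell)$ equals $1+o_p(1-a)$ in the first model and $a+o_p(1-a)$ in the second. Consider the test that compares $\tilde L$ with $(1+a)N\ell/2$. Up to an event of vanishing probability, it is correct whenever $|\tilde L/L-1|<(1-a)/4$. Its two error probabilities sum to at least $3/4$, which proves part 2.

Finally, the WX regime has $T\gg N$, so Assumption 2.2(a) and $N=O(dT)$ hold. If $T/d^{4/3}$ diverges, part 1 applies. If not, part 2 applies along a subsequence on which this ratio is bounded. ∎

**PROOF OF THEOREM 2.4.** Fix $\beta'\in(\beta_k,\beta)$, and let $\psi$ be as in the proof of Lemma 2.2. By compactness, there is $\gamma>0$ such that, for $F,G\in\mathcal F_\kappa$,

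$$\|\psi(F)-\psi(G)\|\le2\gamma\quad\Longrightarrow\quad\eta_2(F)/\eta_2(G)\le(\beta')^2.$$

Put $\hat\psi=(\hat Q_r/\hat Q_2^{r-1})_{r=2}^k$. Let $\eta^-$ and $\eta^+$ be the extreme values of $\eta_2$ on $\{G\in\mathcal F_\kappa:\|\psi(G)-\hat\psi\|\le\gamma\}$, and define

$$\hat L=N\sqrt{\eta^-\eta^+}/\hat Q_2.$$

By Lemma 2.3 and (2.2), this set contains the true law with probability tending to one. On that event, $\sqrt{\eta^-\eta^+}$ is within a factor $\beta'$ of $\eta_2(F)$. Since $L=\{1+o_p(1)\}N\eta_2(F)/\hat Q_2$, part 1 follows. Of the conditions in (2.7), this argument uses only $T\gg d^{2-2/k}$.

For part 2, take a pair attaining the supremum in Lemma 2.2, so that $a=\beta_k^{-2}$. The ratio $L/(N\ell)$ tends to $1$ in one model and to $a$ in the other. If an estimator is within a factor $\beta<\beta_k$ of $L$, comparing it with $\sqrt a\,N\ell$ selects the right model, up to an event of vanishing probability. By Theorem 2.2, the two success probabilities of any test sum to at most $1+o(1)$. ∎

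**PROOF OF COROLLARY 2.1.** If $\liminf\log T/\log d\ge2$, the proof of Theorem 2.4(1) applies to every fixed $k$, uniformly over the models. Since $\beta_k\to1$, letting $k$ grow slowly enough gives a uniformly consistent estimator.

Otherwise $T\le d^{2-c}$ along a subsequence, for some $c>0$. There the right side of (2.6) is at most $Cd^{1-c(k+1)/2}\sqrt{1+N}+o(1)$. This tends to zero for a large fixed $k$, because $N$ is bounded by a power of $d$. Since $\beta_k>1$, the argument for Theorem 2.4(2) rules out consistency. ∎
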